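\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fh}{\mathfrak{h}}

\title{\LARGE \bf Relative Localization and Target Enclosing with Partial Odometry:\\ In Generic Motion, Odometers Can Replace Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies relative localization of a mobile network in $\R^m$, $m\ge2$. Neighbors on a fixed graph measure their distance. Only some nodes, at least two, measure their own displacement, and no motion model is available for the others. For exact measurements and generic motion, we prove that the trajectories are determined up to one isometry if and only if the graph is connected and the network would be uniquely localizable with the odometry nodes as anchors. A number of snapshots linear in the number of odometers suffices. The criterion is unchanged if each odometer is distorted by its own unknown constant invertible matrix. The graph need not be rigid: a tree is localizable exactly when every vertex of degree at most $m$ has odometry. On an arbitrary graph, the odometry nodes split into clusters that are localizable internally but not relative to each other. In the plane, the clusters and the nodes that each can localize are characterized combinatorially. For aligned frames, the offsets within a cluster are recovered by linear regression. If, in addition, the criterion holds and the vehicles share their data and have a speed margin, a randomly dithered controller encloses a target of unknown bounded velocity with the least possible worst-case asymptotic error.
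\end{abstract}

\section{INTRODUCTION}

Unmanned aerial vehicles (UAVs) that surround a moving target without GPS must work out where they are relative to each other and to the target. Distance and odometry are an attractive pair of measurements for this purpose. When both ends of a link report their displacements, the cosine law turns successive distances into a linear regression for the relative position \cite{nguyen}. Liu, Liu, Hu and Zhang \cite{liu} use this regression for target enclosing, with a circular formation supplying the excitation.

That approach needs the displacement of every node. In \cite{liu} even the target's velocity is known, and the sequel \cite{liu2} removes this assumption by measuring the target's relative position. Odometry on every robot is also assumed in relative pose estimation from distances \cite{zhou,trawny,jiang}. There each trajectory is a rigid body, so body-bar rigidity applies \cite{jiang,cjw}. Yet \cite{liu} is motivated by teams in which few vehicles carry the full sensor suite. A non-cooperative target is itself a node without odometry. The regression is unavailable on every link that touches such a node.

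Two other theories avoid odometry. The first assumes anchors, that is, nodes of known position. Unique localizability is then equivalent to global rigidity of the graph in which the anchors are joined pairwise \cite{aspnes}. Generic global rigidity is characterized in \cite{connelly,ght,jj}, and the individually localizable nodes of a planar network were recently determined by Jord\'an and Tanigawa \cite{jt}. The second assumes that all trajectories follow a model, such as piecewise linear, polynomial or bandlimited motion \cite{park,kedm}. To our knowledge, no criterion is known for a network with no anchors, no motion model and only some odometers.

This paper gives that criterion. The difficulty is that the odometry nodes may be pairwise nonadjacent and every snapshot may be flexible. The nodes between the odometers then bring new unknowns at every step, and there is no localized part to start from. Our method is to compute the symmetry group of the polynomial relations that remain when those unknowns are eliminated. For exact measurements on a fixed graph, the contributions are as follows.
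\begin{enumerate}
\item In every dimension $m\ge2$, a generically moving network is localizable from sufficiently many snapshots exactly when it is connected and would be localizable with anchors in place of the odometers (Theorem~\ref{thm:main}). Neither a common orientation nor a calibrated scale is needed.
\item On any graph, the generic ambiguity among the odometry nodes is described by a partition into clusters (Theorem~\ref{thm:cluster}). In the plane, the clusters and the nodes that they localize have a combinatorial description (Theorem~\ref{thm:plane}). The planar rule for clusters fails in $\R^3$.
\item For aligned frames, the cosine-law regression is extended to all graphs and all placements of odometers (Theorem~\ref{thm:reg}). Its size can be exponential in general.
\item For aligned frames, shared data and a speed margin, a team that meets the criterion encloses a target of unknown bounded velocity with optimal worst-case asymptotic error (Theorem~\ref{thm:track}). Here genericity is produced by the controller and is not assumed.
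\end{enumerate}

\textbf{Notations:} The Euclidean norm and inner product are $\|x\|$ and $x\cdot y$. The complete graph on a set $X$ is $K_X$, and $\one_X$ is the indicator of $X$. A list of real numbers is \emph{generic} if it is algebraically independent over $\Q$. Almost every list is generic. Multi-index notation is used for monomials and derivatives.

\section{Preliminaries}

\subsection{Interaction Topology}
The ranging graph $G=(V,E)$ is fixed and undirected, with $V=\{0,1,\dots,n\}$. The nodes in $S\subseteq V$ have odometry, and $s=|S|\ge2$. Put $F=V\setminus S$. Vertex $0$ is the target, but it plays no special role until control is considered.

A \emph{configuration} is a point $p\in(\R^m)^V$. Define
\[
\ell(p)=(\|p_i-p_j\|^2)_{ij\in E},\qquad \mu(p)=(\ell(p),p_S),
\]
where $p_S=(p_i)_{i\in S}$. Thus $\mu(p)$ is what would be measured if $S$ consisted of anchors. A \emph{flex} at $p$ is a vector $\delta\in(\R^m)^V$ with $(\delta_i-\delta_j)\cdot(p_i-p_j)=0$ for all $ij\in E$. The matrix of these equations is the \emph{rigidity matrix}, and its row dependences are \emph{self-stresses}.

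A graph is \emph{globally rigid} if, at a generic configuration, its edge lengths determine all pairwise distances. We use three known facts.
\begin{enumerate}
\item[(R1)] This property holds at all generic configurations or at none \cite{connelly,ght}.
\item[(R2)] If it holds, it also holds against competing configurations in $\mathbb C^m$, with squared length $\sum_a x_a^2$ \cite[Thm.~1]{gt}.
\item[(R3)] For graphs on at least $m+2$ vertices it is preserved by a \emph{1-extension}, which deletes an edge and joins a new vertex to its two ends and to $m-1$ other vertices \cite{connelly,ght}.
\end{enumerate}

Call $(G,S)$ \emph{anchor-localizable} if $F=\varnothing$, or if $s\ge m+1$ and $G+K_S$ is globally rigid. The next lemma is the classical criterion \cite{aspnes}, combined with (R2).

\begin{lemma}\label{lem:anchor}
Let $p$ be generic. If $(G,S)$ is anchor-localizable, then $q=p$ is the only real or complex solution of $\mu(q)=\mu(p)$. Otherwise there is a second real solution.
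\end{lemma}
\begin{proof}
The case $F=\varnothing$ is trivial. In the other anchor-localizable case, (R2) shows that $q_v$ and $p_v$ have the same squared distances to all $p_i$, $i\in S$. Subtraction gives $(q_v-p_v)\cdot(p_i-p_j)=0$ for $i,j\in S$, so $q_v=p_v$.

If $F\ne\varnothing$ and $s\le m$, reflect $p$ in a hyperplane that contains $p_S$ but not all of $p$. If $G+K_S$ is not globally rigid, take a noncongruent realization from (R1) and move it by an isometry so that $q_S=p_S$.
\end{proof}

\subsection{Motion and Measurements}
A \emph{trajectory} is a sequence of configurations $p(1),\dots,p(N)$, called snapshots. It is generic if the list of all its coordinates is generic. The data are the squared distances $\ell(k)=\ell(p(k))$ and the odometry readings
\[
o_i(k)=\Gamma_i\,[p_i(k+1)-p_i(k)],\qquad i\in S,\ k<N .
\]
Each $\Gamma_i$ is an unknown constant matrix in a known group $\mathcal B$. Three models are considered, each with a parameter count $D$:
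\begin{center}
\begin{tabular}{lll}
model & $\mathcal B$ & $D$\\ \hline
aligned & $\{I\}$ & $m(s-1)$\\
compass-free & $O(m)$ & $m(m+1)(s-1)/2$\\
uncalibrated & $GL(m)$ & $m(m+1)s$
\end{tabular}
\end{center}
The setting of \cite{liu} is the aligned model with $S=V$.

\begin{assumption}\label{as:model}
The data are exact. For localization, no relation between successive positions of a node of $F$ is known.
\end{assumption}

This assumption holds throughout. A trajectory $q$ is therefore consistent with the data of $p$ exactly when, for all $k$,
\begin{equation}\label{eq:equiv}
\ell(q(k))=\ell(p(k)),\qquad q_i(k)=g_i(p_i(k))\quad(i\in S),
\end{equation}
for some maps $g_i(x)=B_ix+b_i$ with $B_i\in\mathcal B$. We then call $q$ \emph{equivalent} to $p$. If $p$ is generic and $N>D$, then $N\ge m+1$, so $q$ determines the $g_i$.

\subsection{Problem Statement}
A trajectory $p$ is \emph{localizable} if every equivalent $q$ satisfies $q_i(k)=h(p_i(k))$ for all $i\in V$ and all $k$, with a single isometry $h$. In the aligned model, for generic $p$ and $N>D$, this $h$ must be a translation. There are three tasks.
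\begin{enumerate}
\item Decide for which $(G,S)$ a generic trajectory is localizable.
\item Find what can be localized on the remaining graphs.
\item Use the data to keep UAV $i$ near $p_0(k)+r_i(k)$, for a prescribed enclosing pattern $r_i(k)$.
\end{enumerate}

\section{Symmetries of the Distance Relations}

Let $\cI$ be the ideal of real polynomials $\Phi(\ell,y)$, with $\ell\in\R^E$ and $y\in(\R^m)^S$, such that $\Phi\circ\mu=0$. Let $M$ be its real zero set. Give the variables $\ell$ weight $2$ and the variables $y$ weight $1$. Then $\cI$ is spanned by weighted homogeneous polynomials with rational coefficients. A polynomial with rational coefficients that vanishes at $\mu(p)$ for one generic $p$ belongs to $\cI$.

A tuple $g=(g_i)_{i\in S}$ of invertible affine maps acts by $g(\ell,y)=(\ell,(g_i(y_i))_i)$. Define
\[
H=\{g:\ \Phi\circ g\in\cI\ \text{ for all }\Phi\in\cI\}.
\]
For $g\in H$, composition with $g$ is injective, hence bijective, on each finite-dimensional space $\{\Phi\in\cI:\deg\Phi\le e\}$. So $H$ is a group. It is defined by polynomial equations and therefore has finitely many connected components. Its Lie algebra $\fh$ consists of tuples $\xi=(\xi_i)_{i\in S}$ of affine vector fields, with the componentwise bracket.

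Let $\cU$ be the dense open set on which $d\mu$ has its maximal rank $\rho$. It contains all generic configurations. A tuple $\xi$ of rational vector fields is \emph{liftable} if, at every $p\in\cU$ where it is defined, some flex has $\delta_i=\xi_i(p_i)$ for all $i\in S$. This says that $(0,\xi(p_S))\in\operatorname{im}d\mu(p)$, which is the vanishing of certain minors of order $\rho+1$. It is thus enough to check it on a dense set of $p$.

\begin{lemma}\label{lem:lie}
If $p$ is generic, $\mu$ maps neighborhoods of $p$ onto neighborhoods of $\mu(p)$ in $M$. Moreover, $\fh$ is the space of liftable affine fields.
\end{lemma}
\begin{proof}
The variety $M$ is irreducible of dimension $\rho$ and defined over $\Q$. The point $\mu(p)$ lies on no proper subvariety defined over $\Q$, so it is nonsingular. Near it, $M$ is a $\rho$-manifold whose tangent space is the common kernel of the $d\Phi$, $\Phi\in\cI$. That space contains $\operatorname{im}d\mu(p)$ and so equals it. Hence $\mu$ is a submersion into $M$ at $p$, which proves the first claim.

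On polynomials of bounded degree, the flow of an affine field $\xi$ acts by exponentiating differentiation along $\xi$. Thus $\xi\in\fh$ if and only if differentiation along $\xi$ preserves $\cI$. This means that all $d\Phi(\mu(p))$ annihilate $(0,\xi(p_S))$ at every generic $p$, which is liftability.
\end{proof}

The following lemma is the main tool. It exploits the classical projective invariance of flexes \cite{izmestiev}, which we verify in the form needed. For $C\subseteq S$, the symbol $\one_C\xi$ denotes the tuple equal to $\xi$ on $C$ and to zero elsewhere.

\begin{lemma}\label{lem:group}
There is a partition of $S$ into \emph{clusters}, depending only on $(G,S,m)$, with these properties.
\begin{enumerate}
\item[(a)] A constant field $(b_i)$ is liftable if and only if $b_i$ is constant on each cluster.
\item[(b)] For every cluster $C$, skew matrix $J$ and vector $b$, we have $\one_C(Jx+b)\in\fh$.
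\item[(c)] If $g\in H$ and $C$ is a cluster with $|C|\ge2$, then all $g_i$, $i\in C$, equal one isometry.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: two transformation rules.} Let $B$ be invertible. If $\delta'$ is a flex at $(Bp_i+c)_i$, then $(B^\top\delta'_i)_i$ is a flex at $p$. Hence liftability is preserved by
\begin{equation}\label{eq:aff}
\xi_i(x)\ \longmapsto\ B^\top\xi_i(Bx+c).
\end{equation}
By continuity, \eqref{eq:aff} preserves $\fh$ for singular $B$ too.

Next put $\lambda_i=1+c\cdot p_i$, $p_i'=p_i/\lambda_i$ and $\delta_i=\lambda_i\delta_i'-(p_i\cdot\delta_i')c$. Then
\[
\delta_i\cdot(p_i-p_j)=\delta_i'\cdot(\lambda_jp_i-\lambda_ip_j)
=\lambda_i\lambda_j\,\delta_i'\cdot(p_i'-p_j').
\]
Adding the same identity with $i,j$ exchanged shows that a flex $\delta'$ at $p'$ gives a flex $\delta$ at $p$. With $\lambda=1+c\cdot x$, liftability is therefore also preserved by
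\begin{equation}\label{eq:proj}
\xi_i(x)\ \longmapsto\ \lambda\,\xi_i(x/\lambda)-\big(x\cdot\xi_i(x/\lambda)\big)c .
\end{equation}

\emph{Step 2: the partition.} Let $W$ be the space of $w\in\R^S$ such that $(w_ib)_i\in\fh$ for every $b\in\R^m$. It contains $\one_S$. Rule \eqref{eq:aff} with rank-one $B$ shows that a constant field $(b_i)$ lies in $\fh$ exactly when each of its $m$ coordinate vectors lies in $W$.

Rule \eqref{eq:proj} sends $(w_ib)$ to $(w_ib+w_i(bc^\top-cb^\top)x)$. Hence $(w_iJx)\in\fh$ for all $w\in W$ and all skew $J$. For $w'\in W$, the bracket of $(w_i'b)$ with $(w_iJx)$ is $\pm(w_iw_i'Jb)$. Since $m\ge2$, every vector has the form $Jb$. So $W$ is closed under entrywise products. A subalgebra of $\R^S$ containing $\one_S$ consists of the functions that are constant on the blocks of a partition. This defines the clusters and proves (a) and (b).

\emph{Step 3: linear parts.} Let $|C|\ge2$ and $(A_ix+b_i)\in\fh$. We claim that the $A_i$, $i\in C$, equal one skew matrix. Bracketing with a common translation $b$ gives $(A_ib)\in\fh$. By (a), $A_i=A$ on $C$.

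Suppose that $A+A^\top\neq0$. After applying \eqref{eq:aff}, we may assume that it is not a multiple of $I$. Then it fails to commute with some skew $J$. The bracket with $\one_CJx$ is supported on $C$, and its linear part $\pm(JA-AJ)$ has nonzero symmetric part $\Sigma$. Rule \eqref{eq:aff} with $B=tI$, $c=0$ scales linear parts by $t^2$ and constant parts by $t$, so the constant part can be dropped. By (b), so can the skew part. Thus $\one_C\Sigma x\in\fh$. The matrices $B^\top\Sigma B$ span all symmetric matrices, whence $\one_Cx\in\fh$.

Apply \eqref{eq:proj} to $\one_Cx$ with $tc$ in place of $c$, subtract $\one_Cx$ and divide by $-t$. It follows that
\begin{equation}\label{eq:cauchy}
\one_C\,\frac{\|x\|^2}{1+t\,c\cdot x}\,c
\end{equation}
is liftable for all $c$ and all $t\ne0$. Fix $c\neq0$ and $p\in\cU$ such that the numbers $c\cdot p_i$, $i\in C$, are distinct and nonzero. The functions $t\mapsto1/(1+t\,c\cdot p_i)$ are linearly independent. Therefore, for a chosen $j\in C$, some linear combination of the flexes that lift \eqref{eq:cauchy} equals $c$ at $j$ and vanishes on $S\setminus\{j\}$. Such $p$ are dense, so $\one_{\{j\}}c$ is liftable. This contradicts (a) and proves the claim.

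\emph{Step 4: the group.} Let $g_i(x)=B_ix+b_i$ define an element of $H$. Pushing fields forward by $g$ preserves $\fh$. A common translation $b$ becomes $(B_ib)$, so $B_i=B$ on $C$ by (a). The field $\one_CJx$ becomes $\one_C\,BJB^{-1}(x-b_i)$. By Step 3, $BJB^{-1}$ is skew. By (b) and (a), $BJB^{-1}b_i$ is then constant on $C$. As $J$ is arbitrary, $b_i$ is constant on $C$.

Skewness of $BJB^{-1}$ says that $B^\top B$ commutes with $J$. This holds for all skew $J$, so $B^\top B=\gamma I$. Finally, $g\mapsto|\det B|$ is a homomorphism from $H$ to the positive reals. Its derivative is $\operatorname{tr}A=0$ by Step 3. Since $H$ has finitely many components, its image is a finite subgroup, hence $\{1\}$. Thus $\gamma=1$, which proves (c).
\end{proof}

To pass from finitely many snapshots to polynomial identities we use a dimension count. Its polynomial is allowed to depend on the trajectory.

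\begin{lemma}\label{lem:sample}
Let $P$ be a polynomial on $(\R^m)^V$ whose coefficients lie in a subfield of $\R$ of transcendence degree at most $\nu$ over $\Q$. If $P$ vanishes at all $N>\nu$ snapshots of a generic trajectory, then $P=0$.
\end{lemma}
\begin{proof}
If $P\neq0$, adjoining one snapshot to that field raises its transcendence degree by at most $m|V|-1$. Adjoining all of them gives $Nm|V|\le\nu+N(m|V|-1)$, that is, $N\le\nu$.
\end{proof}

\section{Relative Localization and Tracking Control}

This section concerns the aligned model. Its two constructions are analyzed in Section~\ref{sec:analysis}.

\subsection{Relative Localization Estimator}
For $i\in S$, dead reckoning gives $z_i(k)=\sum_{l=1}^{k-1}o_i(l)$. Then $p_S(k)=z(k)+x$, where the offset $x=p_S(1)$ is unknown. Choose finitely many weighted homogeneous generators $\Phi_j$ of $\cI$ with rational coefficients. They depend only on $(G,S,m)$ and can be computed offline by elimination. Let $e\ge1$ bound their degrees in $y$.

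Expand $\Phi_j(\ell(k),z(k)+x)=0$ in powers of $x$, and replace each monomial $x^\alpha$ by an independent unknown $\theta_\alpha$. This gives the linear regression
\begin{equation}\label{eq:reg}
\sum_{1\le|\alpha|\le e}\frac{\partial_y^\alpha\Phi_j(\ell(k),z(k))}{\alpha!}\,\theta_\alpha=-\Phi_j(\ell(k),z(k)),
\end{equation}
for all $j$ and $k$. It has $\nu=\binom{ms+e}{e}-1$ unknowns and is solved by $\theta_\alpha=x^\alpha$. The estimate $\hat x$ is the part with $|\alpha|=1$ of \emph{any} solution. The positions of the nodes of $F$ are then found by solving $\mu(q)=(\ell(k),z(k)+\hat x)$ for each snapshot.

\begin{remark}
An edge within $S$ contributes $\Phi=\|y_i-y_j\|^2-\ell_{ij}$. Differencing its equation in time gives the cosine-law regression of \cite{nguyen,liu}. Treating monomials as unknowns is a standard device, and \eqref{eq:reg} can have many solutions. What has to be proved is that they all give the right relative offsets. In general $\nu$ can be exponentially large, and localization from anchors is NP-hard \cite{aspnes}. Corollary~\ref{cor:tri} gives a tractable class.
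\end{remark}

\subsection{Formation Tracking Controller}
Let $0\in F$. From arbitrary initial positions at $k=0$, let
\[
\begin{aligned}
p_i(k+1)&=p_i(k)+T[u_i(k)+w_i(k)],\quad 1\le i\le n,\\
p_0(k+1)&=p_0(k)+Tu_0(k).
\end{aligned}
\]
The inputs must satisfy $\|u_i\|\le U$. The target velocity $u_0$ and the disturbances $w_i$ are unknown, so a UAV in $F$ cannot infer its displacement from its input. The pattern $r_i(k)$ is known and satisfies $\sum_{i=1}^n r_i(k)=0$, as an evenly spaced circle does. Put $\Delta r_i(k)=r_i(k+1)-r_i(k)$. Let $\zeta_i(k)$ be independent random vectors, uniform on the unit ball.

\begin{assumption}\label{as:ctrl}
There are known bounds $\|u_0\|\le U_0$, $\|w_i\|\le U_w$ and $\|\Delta r_i\|\le TU_r$, with $U>U_0+U_w+U_r$. All data up to time $k$ are available to all UAVs at time $k$. The vectors $u_0(k)$ and $w_i(k)$ may depend on the whole past, but $\zeta(k)$ is independent of that past and of these vectors jointly.
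\end{assumption}

Choose $\bar U$ with $U_0+U_w<\bar U<U-U_r$. Choose numbers $\sigma(k)\to0$ with $0<\sigma(k)\le U-U_r-\bar U$. Let $\hat p_{i0}(k)$ be the value of $p_i(k)-p_0(k)$ if the data of snapshots $1,\dots,k$ determine it, and let it be $r_i(k)$ otherwise. With the saturation $\pi(u)=\bar Uu/\max\{\bar U,\|u\|\}$ used in \cite{liu}, set
\begin{equation}\label{eq:ctrl}
u_i(k)=\pi\Big(\frac{r_i(k)-\hat p_{i0}(k)}{T}\Big)+\frac{\Delta r_i(k)}{T}+\sigma(k)\zeta_i(k).
\end{equation}
This law satisfies $\|u_i\|\le U$ and does not use the target's velocity. Section~\ref{sec:trees} shows why the pattern alone is not relied on for excitation.

\section{Localizability and Convergence Analysis}\label{sec:analysis}

\subsection{Localizability in Every Dimension}
Two odometry nodes can localize each other precisely when they share a cluster.

\begin{theorem}\label{thm:cluster}
In any of the three models, let $p$ be a generic trajectory with $N>D$.
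\begin{enumerate}
\item[(a)] For every equivalent trajectory and every cluster $C$ with $|C|\ge2$, the maps $g_i$, $i\in C$, equal one isometry.
\item[(b)] Assign to each cluster an isometry with linear part in $\mathcal B$, sufficiently close to the identity. Then some equivalent trajectory has these isometries as its maps $g_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In the first two models, apply an isometry to $q$ so that one $g_i$ becomes the identity. This does not affect the claim. In all three models $g$ now lies on a variety of dimension $D$ defined over $\Q$, so its entries generate a field of transcendence degree at most $D$.

By \eqref{eq:equiv}, $g(\mu(p(k)))=\mu(q(k))$. Hence, for every $\Phi\in\cI$ with rational coefficients, $\Phi\circ g\circ\mu$ vanishes at all snapshots. It is zero by Lemma~\ref{lem:sample}. Thus $g\in H$, and Lemma~\ref{lem:group}(c) applies.

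(b) By Lemma~\ref{lem:group}(b), the assigned tuple $g$ lies in $H$. So $g(\mu(p(k)))$ is a point of $M$ close to $\mu(p(k))$. By Lemma~\ref{lem:lie}, it equals $\mu(q(k))$ for some $q(k)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In any of the three models, a generic trajectory with $N>D$ is localizable if and only if $G$ is connected and $(G,S)$ is anchor-localizable.
\end{theorem}
\begin{proof}
\emph{Necessity.} If $G$ is disconnected, translate one component by a large constant vector. If $(G,S)$ is not anchor-localizable, replace $p(1)$ by the second solution of Lemma~\ref{lem:anchor} and keep the other snapshots. An isometry relating the two trajectories would fix the $N\ge m+1$ generic positions of a node of $S$. It would be the identity, although the trajectories differ.

\emph{Sufficiency.} We show that $S$ is a single cluster. Let $p$ be one generic configuration, and let $\mathbb K$ be the field generated by the entries of $\mu(p)$. Any automorphism of $\mathbb C$ that fixes $\mathbb K$ sends $p$ to a complex solution of $\mu(q)=\mu(p)$. By Lemma~\ref{lem:anchor}, it fixes $p$. The numbers fixed by all these automorphisms are exactly those of $\mathbb K$. Hence
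\[
p=\psi(\mu(p)),\qquad \psi=P/Q,\qquad Q(\mu(p))\ne0,
\]
where $P$ is a polynomial map and $Q$ a polynomial, both with rational coefficients. The entries of $Q^2\,(\mu\circ\psi-\mathrm{id})$ are polynomials with rational coefficients that vanish at $\mu(p)$. They lie in $\cI$, so
\begin{equation}\label{eq:section}
\mu(\psi(\eta))=\eta\quad\text{for all }\eta\in M\text{ with }Q(\eta)\neq0 .
\end{equation}

Suppose that a cluster $C$ differs from $S$, and fix $b\ne0$. By Lemma~\ref{lem:group}(b), the whole line
\[
\eta(t)=(\ell(p),\ p_S+t\one_Cb),\qquad t\in\R,
\]
lies in $M$. The polynomial $Q(\eta(t))$ is nonzero at $t=0$, hence nonzero for all large $t$. By \eqref{eq:section}, $\psi(\eta(t))$ is then a \emph{real} configuration with the edge lengths of $p$, in which $C$ is arbitrarily far from $S\setminus C$. In a connected graph no distance exceeds the sum of the edge lengths. This is a contradiction.

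Now let $q$ be equivalent to the given trajectory. By Theorem~\ref{thm:cluster}(a), all $g_i$ equal one isometry $h$. Then $\mu(h^{-1}q(k))=\mu(p(k))$, and Lemma~\ref{lem:anchor} gives $q(k)=h(p(k))$ for every $k$.
\end{proof}

\begin{remark}
For $m=2$ and $F\neq\varnothing$, the criterion reads as follows \cite{jj}: $G$ is connected, $s\ge3$, and $G+K_S$ is 3-connected and stays rigid after deletion of any edge. In every dimension it has a randomized polynomial-time test \cite{ght}. On a connected graph, placing odometers is thus the same problem as placing anchors.
\end{remark}

\begin{remark}
In the aligned model the solution is locally stable. Normalize $p_{i_0}(1)=0$ for one $i_0\in S$. The polynomial map from trajectories to data is proper when $G$ is connected. At a generic localizable trajectory its rank is maximal and its fiber is one point, so its differential is injective by the constant rank theorem. Hence every trajectory that fits the data to within a small $\varepsilon$ is within $O(\varepsilon)$ of the true one. The constant depends on the trajectory.
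\end{remark}

\subsection{Partially Localizable Planar Networks}
Fix a generic configuration and delete the columns of $S$ from the rigidity matrix. The rows define the \emph{pinned matroid} $\cM$ on $E$. A dependence of these rows is a vector $\omega\in\R^E$ such that $f_i=\sum_j\omega_{ij}(p_i-p_j)$ vanishes on $F$. Call $(f_i)_{i\in S}$ its \emph{load}. By linear duality, given velocities $\delta_S$ extend to a flex if and only if
\begin{equation}\label{eq:dual}
\sum_{i\in S}f_i\cdot\delta_i=0\quad\text{for every load }f.
\end{equation}
A circuit is a minimal dependent set. Two distinct edges lie in the same \emph{component} of a matroid if some circuit contains both. Circuits of the full rigidity matrix are called \emph{rigidity circuits}.

We use two standard facts \cite{gss}. First, forces on a generic point set $X$ that are in equilibrium, meaning orthogonal to all fields $Jx+b$ with $J$ skew, can be cancelled by a stress on $K_X$. Consequently $\cM$ is the rigidity matroid of $G+K_S$ with $K_S$ contracted, together with a loop for each edge of $G$ within $S$. Second, in the plane every rigidity circuit, and hence every component of the rigidity matroid, is rigid: its flexes all have the form $Jx+b$.

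A vertex $v\notin X$ is \emph{uniquely localizable with anchors $X$} if, for every generic $p$, the conditions $\ell(q)=\ell(p)$ and $q_X=p_X$ force $q_v=p_v$. By \cite[Thm.~8.1]{jt}, in the plane this holds exactly when $|X|\ge3$ and the rigidity matroid of $G+K_X$ has a component $L$ with the following property. It covers $X\cup\{v\}$ and contains three internally disjoint paths from $v$ to each vertex of $X$.

For the moving network, say that $i\in S$ \emph{localizes} $v\in F$ if $q_v(k)=g_i(p_v(k))$ for all $k$, all generic trajectories with $N>D$, and all equivalent $q$. This means that the position of $v$ in the odometry frame of $i$ is determined.

\begin{theorem}\label{thm:plane}
Let $m=2$, and consider any of the three models.
\begin{enumerate}
\item[(a)] Join two nodes of $S$ when both are incident with the same component of $\cM$. The clusters are the connected components of the resulting graph on $S$.
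\item[(b)] A node $i\in S$ localizes $v\in F$ if and only if $v$ is uniquely localizable with the cluster of $i$ as anchors.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $X$ be a connected component of that graph. The nodes of $S$ met by a circuit of $\cM$ lie all inside or all outside $X$. Every load sums to zero, so the load of a circuit sums to zero over $X$. Circuits span the dependences. By \eqref{eq:dual}, $\one_Xb$ is liftable, so $X$ is a union of clusters.

It remains to show that a circuit $Y$ of $\cM$ cannot meet two clusters. Suppose it meets a cluster $C$ in $X_1\neq\varnothing$ and meets $S\setminus C$ in $X_2\ne\varnothing$. By Lemma~\ref{lem:group}(b) and \eqref{eq:dual}, its load is in equilibrium on $X_1$ and on $X_2$ separately. Its dependence therefore extends to a self-stress of $Y+K_{X_1}+K_{X_2}$. So this graph contains a rigidity circuit $Z$ that uses an edge of $Y$. The self-stress of $Z$ restricts to a nonzero dependence of $\cM$ on $Z\cap Y$. Minimality gives $Y\subseteq Z$.

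A flex of $G$ that lifts $\one_Cb$ is also a flex of $K_{X_1}$ and $K_{X_2}$, hence of $Z$. Since $Z$ is rigid, $b\cdot(p_i-p_j)=0$ for $i\in X_1$ and $j\in X_2$. This cannot hold for all $b$.

(b) Let $C$ be the cluster of $i$. If $v$ is uniquely localizable with anchors $C$, then $|C|\ge3$, and Theorem~\ref{thm:cluster}(a) shows that $i$ localizes $v$.

Conversely, suppose that $i$ localizes $v$. Altering a single snapshot shows that $v$ is uniquely localizable with anchors $S$. Let $L$ be the component of $G+K_S$ given by \cite{jt}. It is rigid, so it contains $K_S$. By \cite{jt} again, $v$ is uniquely localizable with anchors $S$ in the graph $L$.

Let $a$ be an edge of $L$ with an end in $F$. Some rigidity circuit $Z$ contains $a$ and an edge of $K_S$. Restricting its self-stress shows that $a$ lies in a circuit $Y\subseteq Z\setminus K_S$ of $\cM$. As in (a), there is a rigidity circuit $Z'$ with $Y\subseteq Z'\subseteq Y+K_S$. Since $Y$ is a proper subset of $Z$, it is not a rigidity circuit, so $Z'$ contains an edge of $K_S$. By rigidity of $Z'$, a flex of $Y$ that vanishes on $S$ vanishes at every vertex of $Y$. The pinned rows of $Y$ therefore span the coordinate vectors of each of its vertices in $F$.

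Row spaces of distinct components of $\cM$ intersect trivially. Hence two edges of $L$ with a common end in $F$ lie in the same component of $\cM$. Take the connected piece of $L-S$ that contains $v$, together with all its edges to $S$. These edges lie in one component of $\cM$, so by (a) they meet $S$ within one cluster $C'$. Once $S$ is fixed, the other pieces impose no condition on this one. Thus $v$ is uniquely localizable with anchors $C'$, and the nodes of $C'$ localize $v$.

If $C'\ne C$, use Theorem~\ref{thm:cluster}(b) to translate $C$ alone by a small $b\neq0$. Then $q_v(k)=p_v(k)\ne g_i(p_v(k))$, a contradiction.
\end{proof}

Independence in the planar rigidity matroid can be tested in polynomial time \cite{gss}. So can both conditions of Theorem~\ref{thm:plane}. In particular, one can decide efficiently which odometry nodes localize the target.

\subsection{Exactness of the Estimator}

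\begin{theorem}\label{thm:reg}
In the aligned model, let the trajectory be generic and let $N>\nu$. Every solution of \eqref{eq:reg} satisfies $\hat x_i-\hat x_j=x_i-x_j$ whenever $i$ and $j$ share a cluster.
\end{theorem}
\begin{proof}
Define a linear functional $\Lambda$ on polynomials of degree at most $e$ in $\tau\in(\R^m)^S$ by $\Lambda(1)=1$ and $\Lambda(\tau^\alpha)=\theta_\alpha$. Then \eqref{eq:reg} reads $\Lambda[\Phi_j(\ell(k),z(k)+\tau)]=0$. Write $z(k)+\tau=p_S(k)+(\tau-x)$ and put $\beta_\alpha=\Lambda((\tau-x)^\alpha)$. Taylor expansion at $p_S(k)$ shows that
\[
P_j=\sum_{1\le|\alpha|\le e}\frac{\beta_\alpha}{\alpha!}\,(\partial_y^\alpha\Phi_j)\circ\mu
\]
vanishes at every snapshot. Its coefficients lie in the field generated by the $\nu$ numbers $\beta_\alpha$. By Lemma~\ref{lem:sample}, $P_j=0$.

If $\Phi_j$ has weight $d_j$, the term with index $\alpha$ is homogeneous of degree $d_j-|\alpha|$ in $p$. The terms with $|\alpha|=1$ thus sum to zero by themselves. Their coefficients form the vector $\hat x-x$. So differentiation along the constant field $\hat x-x$ maps each generator into $\cI$, and by the product rule it preserves $\cI$. This field lies in $\fh$. By Lemma~\ref{lem:group}(a), it is constant on each cluster.
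\end{proof}

On some graphs the number of snapshots need not grow with the team.

\begin{corollary}\label{cor:tri}
Let $G$ be connected. Suppose that $F$ can be ordered so that each of its nodes has $m+1$ neighbors among $S$ and the earlier nodes. In the aligned model, every generic trajectory with $N\ge m^2+1$ is localizable. It is recovered by solving $|F|+n$ problems, each on at most $m+2$ nodes.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the star formed by the first node of $F$ and $m+1$ of its neighbors in $S$. Here $D=m^2$. The star is determined up to a constant translation, so the displacements of its center are determined. That node can now be treated as an odometry node. Repeat along the order. Finally apply Theorem~\ref{thm:main} to each edge of a spanning tree.
\end{proof}

\subsection{Convergence of the Enclosing Error}
Put $\bar p_i=p_i-r_i-p_0$. The average $\bar p=\frac1n\sum_{i=1}^n\bar p_i$ is the position of the formation center relative to the target.

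\begin{theorem}\label{thm:track}
Consider the aligned model under Assumption~\ref{as:ctrl}. Let $G$ be connected and $(G,S)$ anchor-localizable. Under \eqref{eq:ctrl}, from any initial positions and almost surely, $\hat p_{i0}(k)=p_i(k)-p_0(k)$ for all $k>m(s-1)$, and
\begin{equation}\label{eq:bound}
\limsup_{k\to\infty}\|\bar p_i(k)\|\le T(U_0+U_w),\qquad 1\le i\le n.
\end{equation}
The same bound holds for $\bar p$. No controller guarantees a smaller bound for $\bar p$, even if it measures all current positions.
\end{theorem}
\begin{proof}
Condition on the past and on $u_0(k)$ and $w(k)$. The dither gives the relative configuration $(p_i(k+1)-p_0(k+1))_{i=1}^n$ a density. By induction, the relative configurations at times $1,\dots,N$ have a joint density. Almost surely they form a generic list for every $N$.

In the aligned model, adding a common vector $c(k)$ to all nodes of both $p(k)$ and $q(k)$ preserves \eqref{eq:equiv} and leaves $q-p$ unchanged. A suitable choice of $c(1),\dots,c(N)$ makes the whole trajectory generic. Theorem~\ref{thm:main} now gives the first claim.

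For $k>m(s-1)$, the closed loop is
\[
\bar p_i(k+1)=\bar p_i(k)-T\pi(\bar p_i(k)/T)+T[w_i-u_0+\sigma\zeta_i](k).
\]
It follows that
\[
\begin{aligned}
\|\bar p_i(k+1)\|\le{}&\max\{\|\bar p_i(k)\|-T\bar U,\,0\}\\
&+T(U_0+U_w+\sigma(k)).
\end{aligned}
\]
Put $\gamma=(\bar U-U_0-U_w)/2$. Eventually $\sigma(k)\le\gamma$. From then on the error falls by at least $T\gamma$ per step until it is at most $T\bar U$. Afterwards $\|\bar p_i(k+1)\|\le T(U_0+U_w+\sigma(k))\le T\bar U$ at every step. This proves \eqref{eq:bound}, and averaging gives the bound for $\bar p$.

For the lower bound, fix a unit vector $b$ and independent fair signs $\epsilon(k)$. Let $w_i(k)=\epsilon(k)U_wb$ and $u_0(k)=-\epsilon(k)U_0b$. Under any causal controller, $\bar p(k+1)=a(k)+\epsilon(k)T(U_0+U_w)b$, where $a(k)$ is fixed before $\epsilon(k)$ is drawn. At least one sign gives $\|\bar p(k+1)\|\ge T(U_0+U_w)$. This event has conditional probability at least $1/2$ at each step, so it occurs infinitely often almost surely.
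\end{proof}

\section{Examples}

\subsection{Trees}\label{sec:trees}

\begin{corollary}\label{cor:tree}
Let $G$ be a tree. In any of the three models, a generic trajectory with $N>D$ is localizable if and only if every vertex of degree at most $m$ has odometry.
\end{corollary}
\begin{proof}
A node of $F$ of degree at most $m$ can be reflected in a hyperplane through its neighbors, so the condition is necessary. Conversely, if the condition holds and $F\ne\varnothing$, the tree has at least $m+1$ leaves, so $s\ge m+1$.

We show by induction on $|F|$ that $G+K_S$ is globally rigid for every forest in which all nodes of $F$ have degree at least $m+1$. This is clear for $F=\varnothing$. Otherwise choose $v\in F$ with at most one neighbor in $F$. If it has none, it is determined by its neighbors in $S$ and can be deleted. If it has one, say $v'$, delete $v$ and join $v'$ to a neighbor of $v$ in $S$. The result $G'$ is a forest of the same kind, and $G+K_S$ contains a spanning 1-extension of $G'+K_S$. Apply (R3) and Theorem~\ref{thm:main}.
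\end{proof}

Now let $S$ be the set of leaves of a tree whose inner vertices, at least one, all have degree $m+1$. Then $|E|=m|F|+1$ and $s=(m-1)|F|+2$. No two odometers are adjacent, so the cosine-law regression applies to no edge. Still, the network is localizable. In the aligned model this family shows two more things.

\emph{1) The bound $N>D$ is sharp.} We use a parity argument of the kind in \cite{ght}. Take $N=m(s-1)$ and normalize $p_{i_0}(1)=0$ for one $i_0\in S$. There are $Nm|V|-m$ unknowns and $N|E|+(N-1)ms$ data, and these numbers are equal. The data map is proper. It is not onto, since squared distances are nonnegative, so its degree modulo $2$ is zero.

If its Jacobian vanishes identically, the fiber through a generic trajectory has positive dimension. Otherwise the data of a generic trajectory are generic, hence a regular value, and have an even number of preimages. In both cases there is a second normalized trajectory with the same data. An isometry between the two would fix the origin and all the measured displacements, which span $\R^m$, so there is none. Hence no generic trajectory with $N=D$ is localizable.

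\emph{2) Circular and affine patterns are not persistently exciting.} Let $|F|\ge2$. Let $p_i(k)=A(k)r_i+c(k)$ for all $i\in V$, with any fixed $r$ and invertible $A(k)$. This includes the rotating, scaled and sheared patterns of \cite{liu}. If the pinned rigidity matrix at $r$ has a nonzero kernel, the linearized localization problem is already singular. Otherwise its rows have exactly one dependence up to scale, with load $(f_i)$. At time $k$ the load is $(A(k)f_i)$.

These loads span a space of dimension at most $m^2$, whereas $m(s-1)>m^2$. By \eqref{eq:dual}, some constant offset error other than a common translation extends to a flex at every time. So the linearized problem is singular over every horizon. The circular motion that excites the fully equipped team of \cite{liu} does not excite this one.

\subsection{The Planar Rule Fails in Space}
Let $m=3$. Take six disjoint pairs of vertices $X_0,\dots,X_5$ and five further vertices $a_1,\dots,a_5$. Form the union of the complete graphs on $X_{t-1}\cup X_t\cup\{a_t\}$, $1\le t\le5$, and delete the six edges inside the pairs. Let $S=X_0\cup X_5$.

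Rotate everything beyond $X_t$ about the line through $X_t$. For $t=0,\dots,5$ this gives a flex that fixes $X_0$ and acts on $X_5$ as that rotation. Infinitesimal rotations about six generic lines span all fields $Jx+b$. Hence $\one_{X_5}b$ is liftable, and no cluster meets both $X_0$ and $X_5$.

A generic complete graph on five points in $\R^3$ has one self-stress up to scale, and it is nonzero on every edge. Scale the five stresses so that they cancel on $X_1,\dots,X_4$. This gives a dependence of $\cM$ that is nonzero on all of $E$, with nonzero load at each node of $S$. By \eqref{eq:dual}, no cluster is a singleton. The clusters are therefore $X_0$ and $X_5$.

Every load is now in equilibrium on $X_0$, so it acts along the line through that pair. The forces that the first block exerts on $X_1$ are then also in equilibrium. Thus any dependence restricts on the first block to a multiple of its five-point stress. Continuing along the chain shows that the dependence is unique up to scale. So $E$ is a single circuit of $\cM$, and the rule of Theorem~\ref{thm:plane}(a) would predict one cluster. The chain ties the distance within $X_0$ to the distance within $X_5$, while the relative pose of the two pairs stays locally free.

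\section{Conclusion}
With exact data and generic motion on a connected graph, a set of odometers localizes the network up to one isometry exactly when the same set of anchors would localize it. This holds in every dimension $m\ge2$, even for odometers with unknown constant linear distortion. With aligned frames, shared data and a speed margin, it yields target enclosing without knowledge of the target's velocity.

The necessity statements rest on Assumption~\ref{as:model}, since speed bounds or motion models may remove further ambiguities. Noise has been treated only through local stability, and collisions have not been considered. A combinatorial description of the clusters for $m\ge3$, and the best dither size under persistent noise, remain open.

\begin{thebibliography}{99}
\bibitem{nguyen} T.-M. Nguyen, Z. Qiu, T. H. Nguyen, M. Cao, and L. Xie, ``Persistently excited adaptive relative localization and time-varying formation of robot swarms,'' \emph{IEEE Trans. Robot.}, vol. 36, 2020.
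\bibitem{liu} X. Liu, K. Liu, T. Hu, and Q. Zhang, ``Formation control for moving target enclosing via relative localization,'' arXiv:2307.15510, 2023.
\bibitem{liu2} X. Liu, D. Zhang, Q. Zhang, and T. Hu, ``Formation control for enclosing and tracking via relative localization,'' arXiv:2410.14407, 2024.
\bibitem{zhou} X. S. Zhou and S. I. Roumeliotis, ``Robot-to-robot relative pose estimation from range measurements,'' \emph{IEEE Trans. Robot.}, vol. 24, 2008.
\bibitem{trawny} N. Trawny, X. S. Zhou, K. Zhou, and S. I. Roumeliotis, ``Interrobot transformations in 3-D,'' \emph{IEEE Trans. Robot.}, vol. 26, 2010.
\bibitem{jiang} B. Jiang, B. D. O. Anderson, and H. Hmam, ``3D mobile localization using distance-only measurements,'' arXiv:1711.00793, 2017.
\bibitem{cjw} R. Connelly, T. Jord\'an, and W. Whiteley, ``Generic global rigidity of body-bar frameworks,'' \emph{J. Combin. Theory Ser. B}, vol. 103, 2013.
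\bibitem{aspnes} J. Aspnes \emph{et al.}, ``A theory of network localization,'' \emph{IEEE Trans. Mobile Comput.}, vol. 5, 2006.
\bibitem{connelly} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.
\bibitem{ght} S. J. Gortler, A. D. Healy, and D. P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol. 132, 2010.
\bibitem{jj} B. Jackson and T. Jord\'an, ``Connected rigidity matroids and unique realizations of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 94, 2005.
\bibitem{jt} T. Jord\'an and S. Tanigawa, ``Characterizing globally linked pairs in graphs,'' arXiv:2603.25428, 2026.
\bibitem{park} J. Park, E. D. Demaine, and S. Teller, ``Moving-baseline localization,'' in \emph{Proc. IPSN}, 2008.
\bibitem{kedm} P. Tabaghi, I. Dokmani\'c, and M. Vetterli, ``Kinetic Euclidean distance matrices,'' arXiv:1811.03193, 2018.
\bibitem{gt} S. J. Gortler and D. P. Thurston, ``Generic global rigidity in complex and pseudo-Euclidean spaces,'' in \emph{Rigidity and Symmetry}, Springer, 2014; arXiv:1212.6685.
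\bibitem{izmestiev} I. Izmestiev, ``Projective background of the infinitesimal rigidity of frameworks,'' \emph{Geom. Dedicata}, vol. 140, 2009.
\bibitem{gss} J. Graver, B. Servatius, and H. Servatius, \emph{Combinatorial Rigidity}. Amer. Math. Soc., 1993.
\end{thebibliography}

\end{document}
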